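# The Power and the Price of Changing Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

### Identification by Enumeration with Boundedly Many Errors

## Foreword (Abstract)

Dynamic identification by enumeration divides learning between two agents. A generator supplies lists of hypotheses, and Gold's rule conjectures the first listed hypothesis that fits the data. This report asks how much work can be left to the rule when data arrive in arbitrary order and prediction errors are counted.

For recursively enumerable classes of total functions with a common finite range, all of it can. If any predictor, computable or not, has a finite error bound, then Gold's rule has one on a single recursive enumeration. That enumeration may use one additional value, and the bound obtained is very large.

A large loss is unavoidable. For classes of $N\ge 2^k$ functions, the optimal worst-case number of errors with $k$ changes of the list is exactly $k+\lfloor N/2^{k+1}\rfloor$.

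For infinite ranges, a class predictable with $d\ge2$ errors may need $d-1$ changes before any finite error bound is possible.

> *Hypothesen sind Netze, nur der wird fangen, der auswirft.*
> (Hypotheses are nets: only he who casts will catch.) Novalis

## 1 Introduction

Jantke, Drefahl and Arnold propose to build learning systems around one trivial algorithm [JDA 2018]. The algorithm is identification by enumeration [Gol 1967], and all ingenuity goes into the spaces of hypotheses that it searches. They draw a practical conclusion: successful induction calls for domain experts who can write down candidates, more than for designers of learning algorithms.

Their universality results leave this conclusion untested. To prove $NUM^*=TOTAL$ and $NUM^*_{part}=CONS$, they let the generator run an arbitrary learner and hand over each conjecture as a space with one element. The enumeration then does nothing, and the authors themselves voice dissatisfaction with this construction.

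Two questions remain. Can an expert's list be turned mechanically into one on which Gold's rule performs well? And what does a change of the space achieve that a cleverly ordered space cannot?

Convergence in the limit cannot decide these questions, since Gold's rule learns every enumerated class. We therefore count prediction errors on arbitrary arrangements of the data. The first question then has a positive answer for finite ranges and a negative one for infinite ranges. As to the second, handing over single conjectures until the last change turns out to be optimal in the worst case.

## 2 Characteristics of the Contribution

The wish for a universal enumerative learner goes back to Gold and to Wiehagen's thesis [Wie 1991], [Köt 2014]. Dynamic identification by enumeration originates in [ADF⁺ 2017]. Error counting and the halving strategy are due to [BF 1972] and [Lit 1988]. Ordered hypothesis spaces also underlie order compression schemes [DDSZ 2013]. Lu orders finite sets of observations instead, to characterize prediction with finitely many errors and no uniform bound [Lu 2026].

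**The positive result** (Theorem 1) uses the good sets of [MS 2014]. Closure under their majority votes is studied in [MMM 2025], and [MY 2026] shows that such votes raise a suitable rank. For finite classes, fixed priority orders are analysed in terms of the Littlestone dimension in [Zha 2026, Section 25].

No novelty is claimed for the bare existence of a good order. The difficulty here is to *compute* one from an enumeration. Dimensions of subclasses, equality of functions and goodness of sets are then all undecidable. Computable predictors are known in this situation [AAD⁺ 2023], [KS 2024], and we use one as a subroutine, but they do not search a fixed list. The main new tool is an online substitute for the choice of a good set (Lemma 2).

**The negative results** (Theorems 2 and 3) are topological. For a generator that never changes its space, the ideas are in the literature on replicability. The colourful chain theorem of [CCMY 2024] yields the case $k=0$ of Theorem 2, and the benchmark of Theorem 3 builds on the margin phenomenon of [BHH⁺ 2025]. What is new is the treatment of generators that react to the data. The adversary must force many errors and still keep a hard problem in reserve for the next space.

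## 3 Concepts of Inductive Inference

### 3.1 Notions and Notations

A *datum* is a pair $(x,y)$ of natural numbers. A possibly partial function *fits* it if it is defined at $x$ with value $y$. A *presentation* of a total function $f$ is a sequence of data that $f$ fits, in any order and with repetitions allowed.

A class is *recursively enumerable* (r.e.) if it equals $\{\varphi_{h(i)}\}_{i\in\mathbb N}$ for a recursive $h$ all of whose values are indices of total functions. $NUM$ consists of the subclasses of r.e. classes. A class has *finite range* if all its values lie below one number $q$. Predicates are the case $q=2$.

### 3.2 Conventional Concepts

Let $V_{x,y}$ denote the members of a class $V$ that fit $(x,y)$. The *(Littlestone) dimension* is defined as follows:

- $\dim V\ge0$ if $V\ne\emptyset$, and $\dim\emptyset=-1$;
- $\dim V\ge j+1$ if there are $x$ and $y\ne y'$ with $\dim V_{x,y}\ge j$ and $\dim V_{x,y'}\ge j$.

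Equivalently, $\dim V\ge j$ means that there is a complete binary tree of depth $j$, with arguments at the nodes and two different values on the edges leaving each node, such that every branch is fitted by a member of $V$.

The dimension is the optimal error bound of unrestricted predictors [Lit 1988], [DSBS 2015]. It is attained by the *standard prediction* for the class $V$ of remaining candidates, which maps $x$ to a value $y$ maximizing $\dim V_{x,y}$. Every error lowers the dimension.

Three further facts will be used.

**(F1)** Let $\dim V\le d$. If any $d+1$ or fewer data of any one member of $G$ are fitted by a member of $V$, then $\dim G\le d$. Indeed, a tree of depth $d+1$ for $G$ would be one for $V$.

**(F2)** [MS 2014] Let $G$ be a finite class of predicates with $\dim G\le d$, and let $0<\delta<1/2$. Then there is $G'\subseteq G$ with $|G'|\ge\delta^d|G|$ such that, at every argument, at most $\delta|G'|$ members of $G'$ disagree with the majority of $G'$. Indeed, whenever an argument leaves more than a $\delta$-fraction on both sides, pass to a side of smaller dimension. This happens at most $d$ times.

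**(F3)** [KS 2024] There is a deterministic prediction algorithm that accesses a class of predicates only through an oracle returning some member that fits the data so far. On classes of dimension at most $d$, it makes at most $m(d)=O(256^d)$ errors, whichever members the oracle returns.

### 3.3 Dynamic Identification by Enumeration with Bounded Errors

A *space* is a finite or infinite sequence of possibly partial functions. A *generator* for a class $C$ maps each finite presentation of a member of $C$, including the empty one, to a space in which some hypothesis fits all the data. Gold's rule conjectures the first such hypothesis.

An *error* occurs when the current conjecture does not fit the next datum. A *change* occurs when the next space differs from the current one.

Let $\mathrm{err}_k(C)$ be the least worst-case number of errors among generators with at most $k$ changes on every presentation. No computability is required here, so the lower bounds also cover the generalized spaces of [JDA 2018].

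A generator is *recursive* if it computes indices of recursive enumerations of total functions. Let $BNUM^k$ consist of the classes that have a recursive generator with at most $k$ changes per presentation and a finite error bound. Such a generator also achieves identification in the limit. If every argument is eventually presented, the conjecture stabilizes and fits the whole graph.

**Theorem 1 (One recursive enumeration suffices).** *There is a recursive function $F$ with the following property. Let $h$ recursively enumerate a class $C$ of total functions with values below $q$, and let $\dim C\le d$. From $d$, $q$ and an index of $h$, one can compute a recursive enumeration of total functions, with values at most $q$, on which Gold's rule makes at most $F(d,q)$ errors on every presentation of every member of $C$.*

Thus, for r.e. classes of finite range,
$$\dim C<\infty\iff C\in BNUM^0\iff C\in BNUM^k\text{ for some }k.$$

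**Theorem 2 (The halving law).** *Let $N\ge2^k$.*

*(a) Every class $C$ of $N$ total functions satisfies $\mathrm{err}_k(C)\le k+\lfloor N/2^{k+1}\rfloor$. If the functions are recursive, a recursive generator achieves this bound.*

*(b) Equality holds for a class $C^N_{dig}$ of $N$ recursive predicates.*

*(c) Let $u=\lfloor N/2^{k+2}\rfloor\ge1$. A generator for $C^N_{dig}$ that uses at most $k+1$ distinct spaces per presentation makes at least $\lfloor (u-1)/(2k+2)\rfloor$ errors on some presentation, however often it switches among them.*

Part (c) is included because [JDA 2018] counts distinct spaces, so that returning to an earlier space is free.

**Theorem 3 (Infinite ranges).** *Let $d\ge2$.*

*(a) Every countable class $C$ with $\dim C\le d$ satisfies $\mathrm{err}_{d-1}(C)\le d$.*

*(b) There is an r.e. class $C^d_{name}$ for which a recursive generator needs at most $d-1$ changes and makes at most $d$ errors, whereas no generator using at most $d-1$ distinct spaces per presentation has a finite error bound.*

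Hence $BNUM^0\subset BNUM^1\subset BNUM^2\subset\cdots$ is a proper hierarchy, with all witnesses inside $NUM$.

## 4 The Power of a Single Enumeration

This section proves Theorem 1. Until Section 4.4, let $C=\{f_0,f_1,\dots\}$ be an r.e. class of predicates with $\dim C\le d$.

The new enumeration has one finite block for each $n$, built from $f_0,\dots,f_n$. Each block has to contain the nearly unanimous majority votes of its own members. But a vote that looks nearly unanimous may cease to be so at a later argument. Its program must still be total, and its further values must not raise the dimension. The first step is to show that such a continuation exists.

### 4.1 Safe Strings

**Lemma 2 (Choosing sides online).** *From $d$ one can compute a rational $\eta\in(0,1/4]$ with the following property. Finitely many experts assign bits to points that appear one by one. As functions on the points presented, the experts always have dimension at most $d$. A player has chosen bits for some initial points, and each of these choices is opposed by at most an $\eta$-fraction of the experts.*

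*Then the player has a strategy for choosing a bit at each further point, after seeing the experts' bits there, such that any $d+1$ or fewer of all the choices are matched by a single expert.*

The proof is in Appendix A. Lemma 1 below collects the consequences that the construction needs.

Fix $n$. A *column* is a vector in $\{0,1\}^{n+1}$, and the *rows* are the $n+1$ coordinate functions on columns. A set $\Gamma$ of columns is *admissible* if the rows, restricted to $\Gamma$, have dimension at most $d$.

A labelling $\Gamma\to\{0,1\}$ of an admissible set is *safe* if both of the following hold:

1. Any $d+1$ or fewer of its labels are matched by one row.
2. For every column $c\notin\Gamma$ such that $\Gamma\cup\{c\}$ is admissible, the labelling has a safe extension to $\Gamma\cup\{c\}$.

This is a recursion on the number of missing columns, so safety is decidable. It says that a labeller has a strategy preserving condition 1 against every admissible supply of further columns.

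The actual columns are $c_n(x)=(f_0(x),\dots,f_n(x))$, and every set of them is admissible. Let $T_n$ consist of the bit strings $\sigma$ such that, for each $s\le|\sigma|$, the assignment $c_n(x)\mapsto\sigma(x)$ for $x<s$ is a well-defined safe labelling. Let $[T_n]$ be the set of infinite paths of the tree $T_n$.

**Lemma 1 (Safe strings).**

*(i) $T_n$ is decidable, uniformly in $n$. Every $\sigma\in T_n$ has an extension by one bit in $T_n$. It has two only if the column $c_n(|\sigma|)$ has not occurred before.*

*(ii) $f_0,\dots,f_n\in[T_n]$, $\;T_n\subseteq T_{n+1}$, and $\dim\bigcup_n[T_n]\le d$.*

*(iii) Let $G$ be a finite nonempty set of strings in $T_n$, all of the same length as $\sigma$. If at each argument at most $\eta|G|$ of them disagree with $\sigma$, then $\sigma\in T_n$. The same holds for infinite paths.*

*Proof.* Part (i) follows from the definition.

For (ii), copying one row is a safe strategy. A strategy for $T_n$ serves for $T_{n+1}$ by ignoring the last row, and by repeating its earlier label when a shortened column recurs. The bound on the dimension is (F1).

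For (iii), fix a prefix of $\sigma$. Take one expert for each member of $G$, consisting of its prefix of that length continued by a safe strategy. Equal columns get equal bits from every expert, and hence from $\sigma$, since $\eta<1/2$.

Whatever admissible columns follow, the experts have dimension at most $d$ by (F1). Lemma 2 gives a strategy under which any $d+1$ labels are matched by an expert, and therefore by a row. So every prefix of $\sigma$ is safe. ∎

### 4.2 The Enumeration

Let $A_n$ be the algorithm of (F3) for the class $[T_n]$, and put $m=m(d)\ge1$. Its oracle can be implemented by finding a string in $T_n$ that fits the data and continuing along the leftmost path. Thus $A_n$ is computable, uniformly in $n$, on all data fitted by a string in $T_n$.

The *depth* of $\sigma\in T_n$ is the greatest length of a sequence of data from $\sigma$ on which $A_n$ errs at every step. It is computable, is at most $m$, and cannot decrease when $\sigma$ is extended.

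Define the *default bit* after $\sigma\in T_n$ as follows.

- If only one bit continues $\sigma$ in $T_n$, take that bit.
- Otherwise go through $\sigma$ in the natural order, feeding $A_n$ only the data on which it errs, and take its prediction at $|\sigma|$.

A *deviation* of a string is an argument at which it does not take the default bit. Each deviation is one of the errors fed to $A_n$, so there are at most $m$ of them. By Lemma 1(i), they occur only at new columns.

Number the new columns $1,2,\dots$ in order of appearance, and let $D(\sigma)$ be the set of numbers at which $\sigma$ deviates. For $D\subseteq\{1,\dots,2^{n+1}\}$ with $|D|\le m$, let $g_{n,D}$ be the path that takes default bits, except that it deviates at the new columns numbered in $D$ wherever $T_n$ permits. (Indexing functions by their deviations follows [BPS 2009].) These paths are uniformly recursive and exhaust $[T_n]$. Every $\sigma\in T_n$ is a prefix of $g_{n,D(\sigma)}$, and every prefix $\sigma$ of $g_{n,D}$ has $D(\sigma)\subseteq D$.

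For $0\le j\le m$, define the *entry* $(n,j,D)$ to be the total recursive function
$$x\;\longmapsto\;\begin{cases}g_{n,D}(x)&\text{if } g_{n,D}(0)\cdots g_{n,D}(x)\text{ has depth at most }j\text{ in }T_n,\\ 2&\text{otherwise.}\end{cases}$$
The value 2 withdraws a hypothesis that has turned out too deep for its place in the list.

List the entries lexicographically by $(n,j,|D|)$, breaking ties in any recursive way. Entries with the same $n$ form a *block*, and entries with the same triple $(n,j,|D|)$ form a *group*. Blocks are finite, so this is a recursive enumeration. Since $(n,m,D)$ equals $g_{n,D}$, it contains $C$.

### 4.3 Counting the Conjectures

Put $\delta=\min\{\eta/2,\,1/(2m)\}$ and $B=\lceil4\delta^{-d}\rceil$. Fix a presentation of a member of $C$. The position of the conjecture never decreases, and it increases at every error.

For a finite set $S$ of presented data, let its *horizon* $s$ be the least number exceeding all its arguments. The entry $(n,j,D)$ fits $S$ exactly if the prefix of $g_{n,D}$ of length $s$ fits $S$ and has depth at most $j$.

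**Proof that fewer than $B$ entries of any group are conjectured.**

Let $S$ be the data when the group is first reached, and let $s$ be their horizon. No entry of an earlier group fits $S$, and every later conjecture does.

Suppose that $(n,j,D)$ belongs to the group and fits $S$. Let $\sigma$ be the prefix of $g_{n,D}$ of length $s$. Then $D(\sigma)=D$, for otherwise $(n,j,D(\sigma))$ would be in an earlier group and would fit $S$. Hence different entries of the group that fit $S$ have different prefixes of length $s$.

Assume that there are at least $B$ such prefixes. By (F2), some set $G'$ of at least four of them has a majority string $\tau$ that is opposed at each argument by at most $\delta|G'|$ members. Then $\tau\in T_n$ by Lemma 1(iii), and $\tau$ fits $S$.

Suppose that $\tau$ had depth at least $j$, and take $j$ data of $\tau$ on which $A_n$ errs throughout. At least $(1-j\delta)|G'|\ge2$ members of $G'$ fit these data. Two of them differ at some argument, where $A_n$ next errs on one of the two. That member has depth at least $j+1$, which is impossible.

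So $\tau$ has depth at most $j-1$, and in particular $j\ge1$. The entry $(n,j-1,D(\tau))$ then fits $S$ and belongs to an earlier group, a contradiction. ∎

**Proof that fewer than $B$ blocks are visited.**

Assume that blocks $n_1<\dots<n_B$ are visited. Let $S_i$ be the data when block $n_i$ is reached, and let $g_i\in[T_{n_i}]$ be the path underlying the conjecture at that time. Then $g_i$ fits $S_i$, and
$$\text{no member of }[T_{n_i}]\text{ fits }S_{i+1}\qquad(i<B),\tag{1}$$
because all these members are entries of block $n_i$. In particular, the $g_i$ are distinct.

By Lemma 1(ii) and (F2), some set $G'$ of at least four of the $g_i$ has a majority function $g$ that is opposed at each argument by at most $\delta|G'|$ members. Let $G_1$ consist of the first $\lceil|G'|/2\rceil$ members, the last of them being $g_i$.

We have $G_1\subseteq[T_{n_i}]$ and $\delta|G'|\le\eta|G_1|$. So $g\in[T_{n_i}]$ by Lemma 1(iii). On the other hand, $G'\setminus G_1$ has more than $\delta|G'|$ members, and all of them fit $S_{i+1}$. Thus $g$ fits $S_{i+1}$, contradicting (1). ∎

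Each block has at most $(m+1)^2$ groups. Hence $F(d,2)=(m+1)^2B^2$ bounds the number of errors.

### 4.4 Arbitrary Finite Ranges

For $f$ with values below $q$, define the predicate $f^*$ by $f^*(qx+y)=1$ if and only if $f(x)=y$, where $y<q$.

Consider a tree of depth $t$ all of whose branches are fitted by the starred class. Along the branch of $f^*$, run the standard predictor for $C$ on the underlying arguments $x$, updating it only at errors. The at most $d$ steps at which it errs, together with the true values there, determine the branch. So $2^t\le(tq+1)^d$, which bounds the dimension of the starred class recursively in $d$ and $q$.

Apply the construction to the starred class. Decode each entry at $x$ as $y$ if its values at $qx,\dots,qx+q-1$ form the $y$-th unit vector, and as $q$ otherwise. A decoded entry fits a datum exactly if the original entry fits the corresponding $q$ binary data. The positions conjectured are therefore among those conjectured on the starred presentation. This completes the proof of Theorem 1. ∎

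## 5 Benchmarking

### 5.1 Benchmark Classes

Let $W$ be a set of $w$ elements. A *pair* over $W$ is $v=(P,Q)$, where $P,Q\subseteq W$ are disjoint and not both empty. Pairs are ordered by componentwise inclusion, and $-v=(Q,P)$. A *chain* is a nonempty set of mutually comparable pairs, and it is negated elementwise.

No pair $z$ is comparable with both $v$ and $-v$. Indeed, $v$ and $-v$ are incomparable and have no common upper or lower bound.

**Digits.** The class $C^N_{dig}$ consists of $b_0,\dots,b_{N-1}$, where $b_i(x)$ is the $i$-th binary digit of $x$. For nonempty $P\subseteq\{0,\dots,N-1\}$, let $S(P)$ be the set of data with arguments below $2^N$ that all $b_i$ with $i\in P$ fit.

Smaller sets $P$ give larger sets $S(P)$. If $P$ and $Q$ are disjoint, then $S(P)$ and $S(Q)$ contradict each other at the argument $\sum_{i\in P}2^i$.

**Names.** Code as arguments all triples $(w,i,\{v,-v\})$, where $1\le i\le d-1$ and $v$ is a pair over $\{1,\dots,w\}$. At such an argument, let $[w,i,v]$ and $[w,i,-v]$ denote the data with values 0 and 1, in some recursively fixed order.

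A *name* is the code $c$ of a tuple $(w,\sigma_1,\dots,\sigma_{d-1})$ of chains over $\{1,\dots,w\}$. The function $f_c$ fits $[w,i,v]$ for all $i$ and all $v\in\sigma_i$, and takes the value $c+2$ everywhere else. The class $C^d_{name}$ consists of all $f_c$, and it is r.e.

The lower bounds rest on two lemmas, proved in Appendix B.

**Lemma 3.** *Let $w\ge2$ and $\ell=\lfloor w/2\rfloor$. Let $r$ map the nonempty subsets of $W$ to a linear order. Suppose that $r(P)\ge r(P')$ whenever $P\subseteq P'$, and that $r(P)\ne r(Q)$ whenever $P\cap Q=\emptyset$. Then there are nonempty sets $W\supseteq P_1\supseteq P_2\supseteq\cdots$ with $r(W)<r(P_1)<r(P_2)<\cdots$ of each of the following kinds:*

*(a) a sequence of $\ell$ sets;*

*(b) a sequence of $\lceil\ell/2\rceil$ sets with $|P_i|=\ell-2(i-1)$.*

**Lemma 4.** *Let $\mathcal M$ and $u$ be as in one of these cases:*

*(a) $\mathcal M$ is the set of all chains over $W$, ordered by inclusion, and $u=w$;*

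*(b) $w=2\ell$, $\;1\le u\le\ell$, and $\mathcal M$ is the set of pairs with $\ell-u<|P|=|Q|$, ordered by reverse inclusion.*

*For $\sigma\in\mathcal M$, let $S(\sigma)$ be a finite set of data that contains all data presented so far and is fitted by a member of a countable class $C$. Suppose that $S(\sigma)$ grows with $\sigma$ and contradicts $S(-\sigma)$.*

*As long as a generator for $C$ stays within $p$ given spaces, an adversary can force $\lfloor(u-1)/(2p)\rfloor$ errors while always keeping the data inside some $S(\sigma)$.*

### 5.2 Benchmarking Exemplified

**Proof of Theorem 2(a).**

Let $V$ be the set of members that fit the data at the time a space is chosen. Each of the first $k$ spaces contains only the plurality vote of $V$, and it is replaced at the first error. Each such error at least halves $V$.

The last space lists the plurality vote of $V$ followed by the members of $V$, where now $|V|\le N/2^k$. Its first error leaves at most $\lfloor|V|/2\rfloor$ candidates. Each further error removes one of them, and the target is never removed. So this space causes at most $\lfloor N/2^{k+1}\rfloor$ errors. ∎

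**Proof of Theorem 2(b).**

We show the following by induction on $k$. *If the data so far lie in $S(W)$, where $w=|W|\ge2^k$, and at most $k$ changes remain, then an adversary can force $k+t$ further errors, where $t=\lfloor w/2^{k+1}\rfloor$.* The theorem is the case $W=\{0,\dots,N-1\}$.

Against any learner, $\lfloor\log_2w\rfloor$ errors can be forced. Choose an argument that splits $W$ as evenly as possible, contradict the conjecture there, and repeat. This settles the case $t=0$, so let $t\ge1$.

Append the members of $C^N_{dig}$ to the current space, at transfinite positions if necessary. Let $r(P)$ be the position of the first hypothesis that fits $S(P)$. Then $r$ satisfies the premise of Lemma 3. Take a sequence $P_1,P_2,\dots$ from that lemma and put $P_0=W$.

In step $i$, the data lie in $S(P_{i-1})$. If the space is unchanged, the conjecture has position at most $r(P_{i-1})<r(P_i)$. It therefore fails on some datum of $S(P_i)$, and the adversary presents that datum.

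For $k=0$, Lemma 3(a) gives the required $\lfloor w/2\rfloor$ errors.

For $k\ge1$, use Lemma 3(b). Since $\ell\ge t2^k\ge2t$, the sets $P_1,\dots,P_t$ exist, and
$$|P_i|\ge(t-i+1)2^k .$$
If the first change comes after step $i\le t$, apply the induction hypothesis to $P_i$. The total is at least
$$i+(k-1)+(t-i+1)=k+t .$$
If there is no change, the $t$ steps give $t$ errors, and $|P_t|\ge2^k$ allows $k$ more. ∎

**Proof of Theorem 2(c).**

Start with $W=\{0,\dots,N-1\}$. Drop one element if $|W|$ is odd, and apply Lemma 4(b) to the sets $S(P)$ and the spaces seen so far.

If a new space interrupts the attack, the data lie in some $S(P)$ with $|P|\ge\lfloor|W|/2\rfloor-u+1\ge|W|/2-u$. Start again with $W=P$.

There are at most $k$ interruptions. Throughout, $|W|\ge N/2^k-2u\ge2u$, so the lemma remains applicable. One attack is completed, with $p\le k+1$. ∎

**Proof of Theorem 3(a).**

Proceed as in Theorem 2(a), using the standard prediction in place of the plurality vote. After $d-1$ errors, the remaining class $V$ has dimension at most 1. The last space lists the standard prediction for $V$ and then the members of $V$. After one more error, the target is the only member that fits. ∎

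**Proof of Theorem 3(b).**

The recursive generator stores each datum $[w,i,z]$ on which an error occurs. Its hypothesis fits $[w,i,v]$ for every $v$ comparable with a stored $z$ belonging to the same $w$ and $i$, and it is 0 elsewhere. This is well defined, because $z$ cannot be comparable with both $v$ and $-v$.

Once a datum for $i$ is stored, the hypothesis fits all of the target's data $[w,i,v]$, since the pairs in $\sigma_i$ are mutually comparable. So each $i$ causes at most one error with a value in $\{0,1\}$. An error with a value $c+2$ reveals the target $f_c$.

The generator offers its hypothesis as a singleton space and changes it at each error. It changes to $\{f_c\}$ if $c$ is revealed. If the first $d-1$ errors reveal no name, its last space lists the hypothesis followed by all of $C^d_{name}$. The next error, if any, reveals a name and is the final one.

For the lower bound, fix $w$. In phase $i=1,\dots,d-1$, apply Lemma 4(a) to the spaces seen so far. Here $S(\sigma)$ consists of the data of earlier phases together with $[w,i,v]$ for all $v\in\sigma$. These sets are fitted by members of $C^d_{name}$, because each earlier phase stayed within one chain.

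If a new space appears, proceed to the next phase. This happens at most $d-2$ times, so some phase is completed. It yields at least $\lfloor(w-1)/(2d-2)\rfloor$ errors, and $w$ was arbitrary. ∎

## 6 Summary & Conclusions

### 6.1 Theory

With bounded errors, the range of the functions decides whether changes of the space are needed. On r.e. classes of finite range, the hierarchy $BNUM^k$ collapses to its lowest level. On r.e. classes of infinite range, it is proper at every level.

Even for predicates, changes have an exact quantitative value. Taking $N=2^{d+1}-1$ in Theorem 2 gives a class of dimension $d$ with
$$\mathrm{err}_k=k+2^{d-k}-1\qquad(0\le k\le d).$$

Two points remain open. The bound $F(d,2)$ obtained here is a tower of exponentials of height $O(d)$, whereas the lower bound is $2^d-1$. It is also not settled whether the additional value in Theorem 1 can be avoided.

### 6.2 Practice

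Theorem 1 supports the division of labour proposed in [JDA 2018], at least in principle. With finitely many possible outcomes, an expert need only supply an effective list and a bound on its dimension. A compiler can do the rest, although no efficiency is claimed for it.

Theorems 2 and 3 mark the limits. For the worst classes of a given size, no ordering of hypotheses improves on the following plan: let the generator do the learning for as long as it may, and then search through what is left.

## Appendix A: On Choosing Sides Online

This appendix proves Lemma 2. The strategy need not be effective, because Section 4.1 uses only its existence.

Represent the experts by intervals of equal length that partition $[0,1)$. For a measurable set $X$, write $|X|$ for its measure. Its dimension is that of the experts it meets, on the points presented so far. Call $U$ *$(r,s)$-thick* if every measurable $X\subseteq U$ with $|X|>s$ has dimension at least $r$. Thickness passes to subsets and persists as further points appear.

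By downward induction on $j=d+1,\dots,0$, we find positive rationals $\eta_0\le\dots\le\eta_{d+1}=1/4$ with the following property.

**P(j).** *Suppose that some $U$ with $|U|>0$ is $(j,\eta_j|U|)$-thick, and that every choice so far is opposed within $U$ by measure at most $\eta_j|U|$. Then the player can continue so that any $d+1$ or fewer of all the choices are matched by an expert.*

The premise of P($d+1$) cannot be met. P(0), applied to $U=[0,1)$, is Lemma 2 with $\eta=\eta_0$.

**Parameters.** Assume P($r$) for all $r>j$. Put
$$\theta=\eta_{j+1},\qquad \rho=\frac{\theta^{d+1}}{d+3},\qquad K=\lceil2/\rho\rceil,\qquad L=K^{d+1-j},\qquad \eta_j=\frac{\rho\,2^{-L}}{d+2}.$$
Given $U$ as in P($j$), put $a=2^{-L}|U|/(d+2)$, so that $\eta_j|U|=\rho a$. For $j\le r\le d+1$, put
$$a_r=(\theta K)^{r-j}a,\qquad \rho_r=(r-j+1)\,\rho\,\theta^{-(r-j)}.$$
Then $a_r\ge a$ and $\rho_r<1$. For $r\le d$, we also have
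$$K\rho_ra_r+2a_r\;\le\;Ka_r(\rho_r+\rho)\;\le\;\rho_{r+1}a_{r+1}.\tag{2}$$

**Strategy.** Keep a set of *survivors*, initially $U$. At each point, choose a bit supported by at least half of the survivors. If the opposing survivors have measure greater than $a$, remove them, and call this an *erosion*. This maintains the following invariant.

> (I) Every choice made so far is opposed by measure at most $a$ among the current survivors.

After each choice, check whether some set meets the premise of P($r$) for some $r>j$. If so, switch to the corresponding strategy, which wins. It remains to consider a play without a switch.

**Claim.** *Let $j\le r\le d+1$, and consider a stretch of play extending from the first to the last of $K^{r-j}$ consecutive erosions. Among the survivors removed during the stretch there is a set $Q$ of measure $a_r$ that is $(r,\rho_ra_r)$-thick at the end of the stretch and wholly opposes one choice made during it.*

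For $r=j$, take a subset of measure $a$ of the set removed. It inherits its thickness from $U$.

For the step from $r$ to $r+1$, divide the stretch into $K$ successive stretches of $K^{r-j}$ erosions each. They supply disjoint sets $Q_1,\dots,Q_K$, where $Q_i$ opposes the choice at some point $x_i$. Let $U'$ be their union, so that $\theta|U'|=a_{r+1}$.

We first show that $U'$ is $(r+1,\rho_{r+1}a_{r+1})$-thick. Let $X\subseteq U'$ have measure greater than $\rho_{r+1}a_{r+1}$. By (2), there is a least $i$ with $|X\cap Q_i|>\rho_ra_r$.

Delete from $X$ its part in $Q_i$, which has measure at most $a_r$. Also delete the members of later sets $Q_{i'}$ that oppose the choice at $x_i$. These were still survivors after that choice, so by (I) they have measure at most $a\le a_r$.

By (2), the remainder has measure greater than $K\rho_ra_r$. It therefore meets some $Q_{i'}$ in measure greater than $\rho_ra_r$, and $i'>i$ by the choice of $i$. Thus both sides of $X$ at $x_i$ have dimension at least $r$. So $X$ has dimension at least $r+1$, as required.

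Since $\rho_{r+1}a_{r+1}\le\theta|U'|\le\eta_{r+1}|U'|$, the set $U'$ meets the thickness premise of P($r+1$). No switch occurs at the end of the stretch, so some choice made by then is opposed within $U'$ by measure greater than $a_{r+1}$.

That choice was not made before the stretch, by (I), because $U'$ consisted of survivors when the stretch began. Take for $Q$ a subset of measure $a_{r+1}$ of its opponents in $U'$. This proves the claim.

**Conclusion.** If $L$ erosions occurred, the claim for $r=d+1$ would give a set of dimension at least $d+1$, since $\rho_{d+1}<1$. So there are fewer than $L$ erosions.

Each erosion keeps at least half of the survivors. Their measure therefore stays at least $2^{-L}|U|=(d+2)a$. By (I), any $d+1$ choices are matched by a survivor. This proves P($j$). ∎

## Appendix B: On Pairs and Chains

The pairs over $W$ are the nonempty faces of the boundary of the $w$-dimensional cross-polytope. The chains are the nonempty faces of its barycentric subdivision. Both complexes are centrally symmetric triangulations of the sphere $S^{w-1}$.

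A *proper labelling* of a symmetric set of faces assigns nonzero integers such that $\lambda(-\sigma)=-\lambda(\sigma)$ and no two comparable faces get opposite labels. Proper labellings of disjoint symmetric sets can be combined by making their absolute values disjoint.

We use **Tucker's lemma** [Mat 2003] in the following form: *a proper labelling of all nonempty faces of a centrally symmetric triangulation of $S^{w-1}$ uses at least $w$ absolute values.* The alternation arguments below are in the spirit of [Fan 1952].

For $w=2\ell$, the pairs with $|P|\ne|Q|$ have a proper labelling with $\ell$ absolute values, adapted from [Mat 2004]:
$$\lambda(P,Q)=\operatorname{sign}(|P|-|Q|)\cdot\min\{\max(|P|,|Q|),\,\ell\}.\tag{3}$$
To check this, suppose by symmetry that $(P,Q)\subseteq(P',Q')$, with the former positive and the latter negative. Then $|Q'|>|P'|\ge|P|$. Equal absolute values would require $|P|\ge\ell$, and hence $|P'|+|Q'|>2\ell$, which is impossible.

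**Proof of Lemma 3.**

Call a pair with nonempty components *positive* if $r(P)>r(Q)$, and *negative* otherwise.

Let $\mathcal M$ be a symmetric set of such pairs. Label $v\in\mathcal M$ by its sign times the greatest length of a sign-alternating chain in $\mathcal M$ with top element $v$. This labelling is proper. Hence, if the pairs outside $\mathcal M$ can be labelled properly with $t_0$ absolute values, then $\mathcal M$ contains an alternating chain of length $w-t_0$.

Write this chain as $(X_1,Y_1)\supset(X_2,Y_2)\supset\cdots$. By symmetry, we may assume that its first member is positive. Then $r(X_1)>r(Y_1)\ge r(W)$, and for odd $i$,
$$r(X_{i+2})>r(Y_{i+2})\ge r(Y_{i+1})>r(X_{i+1})\ge r(X_i).$$
So $X_1,X_3,X_5,\dots$ is a sequence of the required form.

For (a), let $\mathcal M$ contain all pairs with nonempty components. Label $(P,\emptyset)$ by $+1$ and $(\emptyset,Q)$ by $-1$. The chain has length $w-1$, and so it has $\lfloor w/2\rfloor$ members of odd index.

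For (b), restrict to $2\ell$ elements of $W$ and let $\mathcal M$ contain the pairs with $|P|=|Q|$. By (3), the chain has length $\ell$. Its first components must therefore have sizes $\ell,\ell-1,\dots,1$. ∎

**Proof of Lemma 4.**

The faces outside $\mathcal M$ have a proper labelling with $w-u$ absolute values. In case (a) there are no such faces. In case (b), use (3), and label the remaining pairs, which satisfy $|P|=|Q|\le\ell-u$, by $\pm|P|$ with any antisymmetric choice of signs.

Write $\preceq$ for the order of $\mathcal M$. Append the members of $C$ to each of the $p$ spaces, at transfinite positions if necessary. For $1\le j\le p$, let $r_j(\sigma)$ be the position of the first hypothesis in space $j$ that fits $S(\sigma)$. It is monotone in $\sigma$ and differs from $r_j(-\sigma)$. Let $s_j(\sigma)=+1$ if $r_j(\sigma)>r_j(-\sigma)$, and $s_j(\sigma)=-1$ otherwise.

Put $\mathcal M_0=\mathcal M$. Let $\mathcal M_{i+1}$ consist of those $\sigma\in\mathcal M_i$ such that, for every $j$, some $\tau\succeq\sigma$ in $\mathcal M_i$ has $s_j(\tau)\ne s_j(\sigma)$. All these sets are symmetric.

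Label $\sigma\in\mathcal M_i\setminus\mathcal M_{i+1}$ by $s_j(\sigma)\,(ip+j)$, where $j$ is the least index for which the condition fails. This labelling is proper. By Tucker's lemma, $\mathcal M_i$ is therefore nonempty whenever $ip<u$. In particular, $\mathcal M_{2e}\ne\emptyset$ for $e=\lfloor(u-1)/(2p)\rfloor$.

The adversary starts at some $\sigma\in\mathcal M_{2e}$. Suppose that the data lie in $S(\sigma)$ with $\sigma\in\mathcal M_{i+2}$, and that the generator currently uses space $j$. There are $\sigma\preceq\tau'\preceq\tau$ with $\tau\in\mathcal M_i$ along which $s_j$ alternates.

One of these two steps leads from a negative $\alpha$ to a positive $\beta$, and for that step
$$r_j(\beta)>r_j(-\beta)\ge r_j(-\alpha)>r_j(\alpha).$$
Hence $r_j(\tau)>r_j(\sigma)$. The current conjecture has position at most $r_j(\sigma)$, so it fails on some datum of $S(\tau)$.

The adversary presents that datum and continues from $\tau$. This can be done $e$ times. ∎
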